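\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Rate-Reliability Tradeoff of Distance Decoding for Deterministic Identification over Additive Noise Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distance decoder for deterministic identification (DI) subtracts the noiseless output of the tested message from the received word, and accepts if the difference lies in a fixed set. We determine to first order what such decoders can achieve over well-conditioned linear channels, when both the set and the code are arbitrary. For Gaussian noise the best rate is $\frac14\log\frac1E+O(1)$, if one error is at most $e^{-nE}$ with $1/n\ll E\le1$ and the other is bounded away from one. No shape therefore gives more than half of the DI capacity. For i.i.d.\ noise with a density that meets a mild regularity condition, the linearithmic capacity of distance decoding is one quarter of a lower Minkowski dimension, taken in a metric built from second differences of the square root of the density. It equals $\frac14$ for Gaussian noise, $\frac13$ for Laplace noise, and $1/\min\{\alpha,4\}$ for gamma noise of shape $\alpha$.
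\end{abstract}

\section{Introduction}
In many communication tasks the receiver has no use for the whole message, and only needs to know whether one particular event has been signalled. This \emph{identification} problem, studied by Ahlswede and Dueck \cite{AD}, admits far larger message sets than transmission does. The largest gains require a randomised encoder. Over channels with continuous input, however, even a deterministic encoder can use $n$ channel symbols to support $N$ messages with $\log N$ of \emph{linearithmic} order $n\log n$.

\begin{definition}\label{def:code}
A \emph{deterministic identification (DI) code} with errors $(\lambda_1,\lambda_2)$ consists of input words $u_1,\dots,u_N$ and measurable output sets $\cD_1,\dots,\cD_N$ such that, for all $i\ne j$,
\[
\Pr\{Y^n\notin\cD_i\mid u_i\}\le\lambda_1,\quad
\Pr\{Y^n\in\cD_i\mid u_j\}\le\lambda_2 .
\]
If the output is $Ax^n$ plus noise, we say that the code uses \emph{distance decoding} when there is a single set $\cT$ with $\cD_i=Au_i+\cT$ for all $i$.
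\end{definition}

Nothing but measurability is required of $\cT$. It may be a ball in any norm, a typical set of the noise in any sense, or a set designed for the codebook at hand.

The first linearithmic codes, for Gaussian and fading channels, took $\cT$ to be a Euclidean ball and reached $\log N\approx\frac14n\log n$ \cite{SPBD,fading}. For channels with finite output, Colomer, Deppe, Boche and Winter placed the linearithmic capacity between $\frac14$ and $\frac12$ of the Minkowski dimension of the set of output distributions \cite{CDBW-dim}, and found a similar gap in the rate-reliability tradeoff \cite{CDBW-rel}. They then treated general linear Gaussian channels \cite{source}. With errors $e^{-nE}$, they proved that the rate is at most $\frac12\log\frac1E+O(1)$ and that the ball achieves $\frac14\log\frac1E-O(1)$. They suggested that other continuous channels may behave similarly, and named the lack of a suitable metric as the obstacle.

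The Gaussian gap has since been closed at first order. After the galaxy codes of \cite{galaxy} reached $\frac38$, layered codes were shown to achieve the capacity $\frac12$ and the prefactor $\frac12$ in the tradeoff \cite{CDBW-opt}; see also \cite{CDBW-bern,HB} for subsequent work. The decoders of \cite{galaxy,CDBW-opt} project onto directions that change from one message to the next. Is this dependence necessary, or would a better set $\cT$ have sufficed?

For the ball, the limit $\frac14$ comes from a minimum distance of order $n^{1/4}$ between codewords, as explained in \cite{CDBW-opt}. That reasoning does not apply to other sets. A cube, for example, separates words that differ by $O(\sqrt{\log n})$ in one letter. To our knowledge, no converse beyond the general packing bound has been published for arbitrary $\cT$.

In this paper we prove that no set improves on the prefactor $\frac14$ over well-conditioned Gaussian channels, even if only one of the two errors has to be small. We then find the metric that governs distance decoding under non-Gaussian noise. It is an $L^4$ analogue of the Hellinger distance, and for every noise density its covering numbers bound the rate from both sides at equal error exponents. When these numbers grow at most polynomially, the bounds give the capacity of distance decoding exactly. This capacity lies between $\frac14$ and $\frac12$ of the Hellinger dimension, the same range as in \cite{CDBW-dim}, and every ratio in that range occurs.

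\section{Channel model}\label{sec:model}
We consider the linear channel
\[
Y^n=Ax^n+\Sigma^{1/2}Z^n,\qquad \|x^n\|^2\le nP,
\]
where $A\in\RR^{n\times n}$ is invertible, $\Sigma$ is positive definite, and $Z=Z^n$ has independent letters with a common density $f$. For standard normal $f$ this is the channel of \cite{source}. Let $S_-$ and $S_+$ be $P$ times the smallest and the largest eigenvalue of $A^\top\Sigma^{-1}A$. The channel is \emph{well-conditioned} if $S_-$ and $S_+$ stay bounded away from $0$ and $\infty$ as $n$ grows. We need this only for asymptotic statements.

Multiplying the output by $\Sigma^{-1/2}$ preserves distance decoding. From now on $u_i$ denotes the codeword after the map $\Sigma^{-1/2}A$, and the error conditions read
\begin{equation}\label{eq:errors}
\Pr\{Z\notin\cT\}\le\lambda_1,\quad
\Pr\{Z+u_j-u_i\in\cT\}\le\lambda_2
\end{equation}
for $i\neq j$. Every admissible word has $\|u\|^2\le nS_+$, and every word with $\|u\|^2\le nS_-$ is admissible.

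Logarithms are natural, and the rate of a code is $R=\frac1n\log N$. We write $R^*(n,E)$ for the largest rate of distance decoding with $\lambda_1,\lambda_2\le e^{-nE}$. The capacity $\dot C_{\rm dist}$ is the supremum of $\liminf_n R/\log n$ over sequences of codes with distance decoding and vanishing errors. With unrestricted decoders the same definition gives $\dot C_{\rm DI}$.

\section{Preliminaries}\label{sec:prelim}
For densities $p,q$, the fidelity is $F(p,q)=\int\sqrt{pq}$ and the Hellinger distance is $H(p,q)=\|\sqrt p-\sqrt q\|_2$, so that $H^2=2-2F$. The function $H^2$ is jointly convex, and
\begin{equation}\label{eq:standard}
\tfrac12\|p-q\|_1\le H,\quad H^2\le\|p-q\|_1,\quad H^2\le D(p\|q),
\end{equation}
where $D$ is the relative entropy. Convolving both arguments with a probability measure cannot increase $H$. By the triangle inequality, any probability measures $\nu,\nu'$ therefore satisfy
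\begin{equation}\label{eq:subadd}
H(f,f*\nu*\nu')\le H(f,f*\nu)+H(f,f*\nu').
\end{equation}

Write $g_a=g(\cdot-a)$ for the shift of a function, and put $\varphi=\sqrt f$. With the unitary Fourier transform, $m(d\xi)=|\hat\varphi(\xi)|^2d\xi$ is a probability measure. We define
\begin{align*}
d_2(a)&:=\|\varphi_a-\varphi\|_2=\|e^{\im a\xi}-1\|_{L^2(m)},\\
d_4(a)&:=\|\varphi_a-2\varphi+\varphi_{-a}\|_2^{1/2}=\|e^{\im a\xi}-1\|_{L^4(m)},
\end{align*}
where the second expressions follow from Plancherel's theorem. They show that $d_2(x-x')$ and $d_4(x-x')$ are continuous, translation invariant metrics on $\RR$, with
\begin{equation}\label{eq:compare}
d_2\le d_4\le\sqrt{2d_2}.
\end{equation}
The first is the Hellinger distance between two outputs. The second is the metric of this paper.

Let $K(\rho)$ be the least number of sets of $d_4$-diameter at most $\rho$ that cover $[0,1]$. The corresponding lower Minkowski dimension is
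\[
D_4:=\liminf_{\rho\to0}\frac{\log K(\rho)}{\log(1/\rho)},
\]
and $D_2$ is defined in the same way from $d_2$. By \eqref{eq:compare}, $D_2\le D_4\le2D_2$. We call $f$ \emph{regular} if $\log K(\rho)=O(\log\frac1\rho)$. Since $d_4(a)^4\le4\|f_a-f\|_1$, this holds whenever $\|f_a-f\|_1=O(|a|^c)$ for some $c>0$, and in particular for every density of bounded variation.

Both converses use the following fact: any large set of points carries a distribution that has small atoms and is concentrated in every direction.

\begin{lemma}\label{lem:centre}
Let $\omega>0$, and let $x_1,\dots,x_N$ be points of a real Hilbert space with $\|x_i\|^2\le n\omega$ and $N\ge e^{2n}$. There are i.i.d.\ random indices $I,J$ such that $\Pr\{I=J\}\le e^{-n}$ and, for every vector $\theta$,
\begin{equation}\label{eq:subg}
\EE\,e^{\ip{\theta}{x_J-x_I}}\le e^{\omega\|\theta\|^2/2}.
\end{equation}
\end{lemma}

\begin{proof}
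Let $G(c)=\sum_ie^{-\|x_i-c\|^2/\omega}$. Projecting $c$ onto the span of the points does not decrease $G$, so $G$ has a global maximiser $c$. It satisfies $G(c)\ge G(0)\ge Ne^{-n}\ge e^n$. Give the index $i$ the probability $e^{-\|x_i-c\|^2/\omega}/G(c)$, which is at most $e^{-n}$. By maximality,
\[
1\ge\frac{G(c+\omega\theta/2)}{G(c)}
=e^{-\omega\|\theta\|^2/4}\,\EE\,e^{\ip{\theta}{x_I-c}}.
\]
Multiplying the bounds for $\theta$ and $-\theta$ gives \eqref{eq:subg}.
\end{proof}

\section{Rate-Reliability Analysis}
Subsection \ref{ssec:sym} gives a converse for every noise density when both errors are small. Subsection \ref{ssec:asym} shows that one small error is enough in the Gaussian case. We construct matching codes in Subsection \ref{ssec:ach} and compute capacities in Subsection \ref{ssec:cap}.

\subsection{Converse in the symmetric error regime}\label{ssec:sym}

\begin{theorem}\label{thm:converse}
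For every density $f$ and $\frac{\log16}{n}\le E\le\frac1{16}$,
\[
R^*(n,E)\le\log K\big(\tfrac16E^{1/4}\big)+\log\big(1+\sqrt{S_+}\big)+4 .
\]
\end{theorem}

Since $\cT$ does not depend on the message, it must reject the difference of two \emph{random} codewords. We will show that in a large code such a difference can be hidden in the noise, using the second moment method for mixtures that is familiar from minimax testing \cite{IS}.

The likelihood ratio $f_a/f$ need not have a second moment, so we first truncate and linearise it. The next lemma shows that $d_4$ controls the cost of both steps. Its proof is a discrete form of the integration by parts behind the Lions--Villani inequality for square roots \cite{LV}.

\begin{lemma}\label{lem:trunc}
For each $a\in\RR$ there is a function $0\le r^a\le f_a$, vanishing wherever $f$ does, with $\int r^a\ge1-9d_4(a)^4$ and
\[
\|\psi^a-2(\varphi_a-\varphi)\|_2\le10\,d_4(a)^2 .
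\]
Here $\psi^a=(r^a-f)/\varphi$, with $\psi^a=0$ where $\varphi=0$.
\end{lemma}

\begin{proof}
Put $p=\varphi_a-\varphi$, $q=\varphi_{-a}-\varphi$ and $s=p+q$. Then $p,q\ge-\varphi$ and $\|s\|_2=d_4(a)^2$. Let $r^a$ equal $f_a$ on
\[
\Omega=\{\varphi>0,\ \max\{p,q\}\le2\varphi\}
\]
and zero elsewhere.

Outside $\Omega$ we have $\max\{p,q\}\ge2\varphi$ and $s\ge\max\{p,q\}-\varphi$. Hence $\varphi\le s$ and $\max\{p,q\}\le2s$ there. This gives $\varphi_a\le3s$, which proves the bound on $\int r^a$. It also gives $|\psi^a-2p|=|\varphi+2p|\le5s$. On $\Omega$ we have $\psi^a-2p=p^2/\varphi$. As $25+72<100$, it remains to prove
\begin{equation}\label{eq:LV}
\int_\Omega p^4/\varphi^2\le72\,\|s\|_2^2 .
\end{equation}

Let $w(p)=p^3/(2\varphi+p)$, with $0/0=0$. It is integrable, because $|w(p)|\le p^2$. The function $w(q)$ is a shift of $-w(p)$, so $\int[w(p)+w(q)]=0$. Outside $\Omega$,
\[
w(p)+w(q)\le p_+^2+q_+^2\le4s^2 .
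\]
On $\Omega$,
\[
w(p)=\frac{p^3}{2\varphi}-\frac{p^4}{2\varphi(2\varphi+p)}
\le\frac{p^3}{2\varphi}-\frac{p^4}{8\varphi^2},
\]
and likewise for $q$. Since $p^3+q^3\le\frac32|s|(p^2+q^2)$, we obtain on $\Omega$
\begin{align*}
w(p)+w(q)&\le\frac{3|s|(p^2+q^2)}{4\varphi}-\frac{p^4+q^4}{8\varphi^2}\\
&\le\frac92s^2-\frac{p^4+q^4}{16\varphi^2}.
\end{align*}
The last step uses $\frac{3|s|p^2}{4\varphi}\le\frac94s^2+\frac{p^4}{16\varphi^2}$ and the same bound for $q$. Integrating over $\RR$ yields \eqref{eq:LV}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Let $\rho=E^{1/4}/6$ and $\omega=\rho^2\le1/144$. The unit lattice cubes that meet the ball of radius $\sqrt{nS_+}$ lie in the ball of radius $\sqrt n(1+\sqrt{S_+})$. By volume, there are at most $(2\pi e)^{n/2}(1+\sqrt{S_+})^n$ of them. Each is covered by $K(\rho)^n$ products of sets of $d_4$-diameter at most $\rho$. It thus suffices to show that each such product contains fewer than $e^{2n}$ codewords.

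Suppose that one contains at least $e^{2n}$, and discard all other codewords. Conditions \eqref{eq:errors} involve only differences, so we may translate one remaining codeword to the origin. Then all letters $u_{ik}$ and all differences $u_{jk}-u_{ik}$ have $d_4\le\rho$. The vectors
\[
x_i=(\varphi_{u_{ik}}-\varphi)_{k=1}^n\in L^2(\RR)^n
\]
satisfy $\|x_i\|^2\le n\omega$ and $\|x_j-x_i\|^2\le n\omega$ by \eqref{eq:compare}. Take $I,J$ from Lemma \ref{lem:centre}, let $\Delta=u_J-u_I$, and define
\[
Q(z)=\EE\prod_{k=1}^nr^{\Delta_k}(z_k).
\]
This function is at most the density of $Z+\Delta$, and its integral is at least $(1-9\omega^2)^n\ge e^{-10n\omega^2}$. Split the integral between $\cT$ and its complement, and apply Cauchy--Schwarz to the second part. By \eqref{eq:errors},
\begin{equation}\label{eq:split}
e^{-10n\omega^2}\le\lambda_2+e^{-n}
+\Big(\lambda_1\int\frac{Q^2}{f^{\otimes n}}\Big)^{1/2}.
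\end{equation}

We now bound the last integral. As $\ip{\varphi}{\psi^a}=\int r^a-1\le0$,
\[
0\le\int\frac{r^ar^b}{f}=\ip{\varphi+\psi^a}{\varphi+\psi^b}
\le e^{\ip{\psi^a}{\psi^b}}.
\]
Hence $\int Q^2/f^{\otimes n}\le\EE\,e^{\ip{\Psi}{\Psi'}}$, where $\Psi=(\psi^{\Delta_k})_{k=1}^n$ and a prime denotes an independent copy.

For letters $u,v$ with difference $a=u-v$, Plancherel and Cauchy--Schwarz give
\begin{align*}
&\|(\varphi_a-\varphi)-(\varphi_u-\varphi_v)\|_2\\
&\quad=\|(e^{\im a\xi}-1)(e^{\im v\xi}-1)\|_{L^2(m)}\le d_4(a)d_4(v).
\end{align*}
Together with Lemma \ref{lem:trunc}, this shows that $\Psi=V+W$, where $V=2(x_J-x_I)$ and
\[
\|V\|^2\le4n\omega,\qquad\|W\|^2\le144n\omega^2\le n\omega .
\]
In particular $\|\Psi\|^2\le9n\omega$. Now write
\[
\ip{\Psi}{\Psi'}=\ip{W}{W'}+\ip{V}{\Psi'}+\ip{W}{V'}.
\]
By \eqref{eq:subg}, $\EE\,e^{2\ip{\theta}{V}}\le e^{8\omega\|\theta\|^2}$. In each of the last two terms the two vectors are independent, so
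\begin{align*}
\EE\,e^{\ip{\Psi}{\Psi'}}
&\le e^{144n\omega^2}\big(\EE\,e^{2\ip{V}{\Psi'}}\;\EE\,e^{2\ip{W}{V'}}\big)^{1/2}\\
&\le e^{(144+36+4)n\omega^2}.
\end{align*}
Finally insert $\omega^2=E/1296$ and $\lambda_1,\lambda_2,e^{-n}\le e^{-nE}$ into \eqref{eq:split}. This gives $1\le2e^{-0.99nE}+e^{-0.41nE}$, which is false for $nE\ge\log16$.
\end{proof}

If $\varphi$ has two derivatives in $L^2$, then $d_4(a)\le|a|\,\|\varphi''\|_2^{1/2}$ and $K(\rho)=O(1/\rho)$. On a well-conditioned channel with such noise, Gaussian noise included, Theorem \ref{thm:converse} reads $R^*\le\frac14\log\frac1E+O(1)$.

\subsection{Converse in asymmetric error regimes}\label{ssec:asym}
As in \cite{source}, the \emph{Sanov regime} asks for $\lambda_1\le e^{-nE}$ and $\lambda_2\le\lambda$, and the \emph{Stein regime} for $\lambda_1\le\lambda$ and $\lambda_2\le e^{-nE}$. Here $0\le\lambda<1$ is fixed.

\begin{theorem}\label{thm:gauss}
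Let $f$ be standard normal and $\frac3n\log\frac2{1-\lambda}\le E\le1$. In either regime, every code with distance decoding has
\[
R\le\log\big(1+7\sqrt{S_+}\,E^{-1/4}\big)+2 .
\]
\end{theorem}

\begin{proof}
Let $\omega=\sqrt E/10$. The admissible words are covered by at most $(1+2\sqrt{S_+/\omega})^n$ balls of radius $\sqrt{n\omega}$. If the bound fails, one ball contains at least $e^{2n}$ codewords. Apply Lemma \ref{lem:centre} to their positions relative to its centre, and let $\Delta=u_J-u_I$. Then $\EE\Delta=0$ and $\|\Delta\|^2\le4n\omega$. Expanding \eqref{eq:subg} at $\theta=0$ also gives $\EE\|\Delta\|^2\le n\omega$.

The law of $Z+\Delta$ has density $e^{\ell}$ relative to that of $Z$, where
\[
\ell(z)=\log\EE\,e^{\ip{z}{\Delta}-\|\Delta\|^2/2}.
\]
By \eqref{eq:subg}, $\EE\,e^{2\ell(Z)}=\EE\,e^{\ip{\Delta}{\Delta'}}\le e^{2n\omega^2}$. In the Sanov regime, Cauchy--Schwarz gives
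\begin{equation}\label{eq:sanov}
1-\lambda-e^{-n}\le\Pr\{Z+\Delta\notin\cT\}\le\sqrt{\lambda_1}\,e^{n\omega^2}.
\end{equation}

The Stein regime needs a negative moment. The function $\ell$ is smooth and convex. By Jensen's inequality and \eqref{eq:subg}, it satisfies $-n\omega/2\le\ell(z)\le\omega\|z\|^2/2$. Let $g=\nabla\ell(z)$, and insert these bounds into $\ell(g/\omega)\ge\ell(z)+\ip{g}{g/\omega-z}$. We get $\|g\|^2\le n\omega^2+2\omega\ip{g}{z}$, and hence
\[
\|\nabla\ell(z)\|^2\le2n\omega^2+4\omega^2\|z\|^2 .
\]
The Maurey--Pisier inequality \cite{Pisier} states that
\[
\EE\,e^{\ell(Z')-\ell(Z)}\le\EE\,e^{\pi^2\|\nabla\ell(Z)\|^2/8}
\]
for smooth $\ell$ and independent standard normal vectors $Z,Z'$. (It is Jensen's inequality along the path $Z\cos t+Z'\sin t$, $0\le t\le\pi/2$.) Since $\EE\,e^{\ell(Z')}=1$ and $\omega\le0.1$,
\[
\EE\,e^{-\ell(Z)}\le e^{2.5n\omega^2}(1-10\omega^2)^{-n/2}\le e^{9n\omega^2}.
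\]
Cauchy--Schwarz now gives
\begin{equation}\label{eq:stein}
(1-\lambda)^2\le\Pr\{Z\in\cT\}^2\le(\lambda_2+e^{-n})\,e^{9n\omega^2}.
\end{equation}
In its own regime, each of \eqref{eq:sanov} and \eqref{eq:stein} implies $1-\lambda\le2e^{-0.45nE}$. This contradicts the lower bound on $E$.
\end{proof}

The ball decoder of \cite{source} matches this bound, and we recall the calculation in our normalisation. For $E\le1$, take $\cT=\{\|z\|^2\le n+4n\sqrt E\}$. The inequality $\Pr\{\|Z\|^2\ge n+2\sqrt{nx}+2x\}\le e^{-x}$ of \cite{LM} gives $\lambda_1\le e^{-nE}$. For a fixed vector $\Delta$,
\[
\EE\,e^{-t\|Z+\Delta\|^2}=(1+2t)^{-n/2}e^{-t\|\Delta\|^2/(1+2t)}.
\]
Markov's inequality with $t=\sqrt E$ bounds $\Pr\{Z+\Delta\in\cT\}$ by $\exp(5nE-\sqrt E\|\Delta\|^2/3)$. A maximal packing with squared distance $18n\sqrt E$ therefore has $\lambda_2\le e^{-nE}$ and $R\ge\frac12\log\frac{S_-}{18\sqrt E}$.

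Consequently, over a well-conditioned Gaussian channel and for $1/n\ll E\le1$, the optimal rate of distance decoding is
\[
\tfrac14\log\tfrac1E+O(1)
\]
in the symmetric regime, and in the Sanov and Stein regimes with any fixed $0<\lambda<1$.

\begin{remark}
If the sets $\cD_i-Au_i$ in Definition \ref{def:code} take only $B$ different values, some $N/B$ codewords share one of them. A code that achieves the capacity $\frac12$ of a well-conditioned Gaussian channel must thus use at least $n^{(1/4-o(1))n}$ different sets, roughly the square root of the number of messages.
\end{remark}

\begin{remark}
One small error does not suffice for general noise. Let $f$ be uniform on $[0,1]$ and $\cT=[0,1]^n$. Then $\lambda_1=0$, and a difference $\Delta$ is accepted with probability at most $e^{-\|\Delta\|_1}$. Codes with letter spacing $n^{-1/2}$ and Hamming distance $n/2$ then have $\lambda_2\to0$, and they can have linearithmic size.
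\end{remark}

\subsection{Achievability of the covering rate}\label{ssec:ach}
As in \cite{CDBW-dim}, we will use a packing as the alphabet, now in the metric $d_4$, and a code of large Hamming distance over it. The difficulty lies in the decoder. It does not know which shift affects which letter, so it has to distinguish $f$ from a mixture $f*\nu$ of shifts. The effects of different shifts can cancel in such a mixture. We must show that they cannot cancel to much below the level $d_4^2$.

The first step turns approximate invariance under a convolution into information about the measure $m$. It uses the extraction of a Bernoulli part, a device from local limit theory \cite{McD}.

\begin{lemma}\label{lem:band}
There is an absolute constant $C$ with the following property. If a probability density $\kappa$ satisfies $H(\kappa,\kappa_b)\le\frac12$, then for every integer $k\ge1$,
\[
m\{\xi:|e^{\im b\xi}-1|\ge1\}^{1/2}\le Ck^4H(f,f*\kappa)+4e^{-k}.
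\]
\end{lemma}

\begin{proof}
Let $\theta=1/(8k)$ and $M=C_1k^3$, where $C_1$ is a large integer constant. We first modify the binomial law $\mathrm{Bin}(M,\frac12)$. On the window $|j-M/2|\le\theta M/10$, its consecutive ratios $j/(M-j+1)$ lie in $[1-\theta,1+\theta]$. Keep its values on this window, and continue them outwards on both sides geometrically, with ratio $1/(1+\theta)$. By Hoeffding's inequality, the masses removed and added are $O(\theta^{-1}e^{-c\theta^2M})$ for an absolute $c>0$. After normalising we obtain, for large $C_1$, a law $w$ on $\mathbb Z$ within total variation $e^{-3k}$ of the binomial, such that
\begin{equation}\label{eq:ratio}
|w(j-1)/w(j)-1|\le\theta\quad\text{for all }j\in\mathbb Z .
\end{equation}

Let $\beta=\frac12(\delta_0+\delta_b)$. The function $\min\{\kappa,\kappa_{-b}\}$ has mass at least $\frac12$ by \eqref{eq:standard}, and its convolution with $\beta$ is at most $\kappa$. Hence $\kappa=\frac12\sigma'*\beta+\frac12\sigma''$ for some probability densities $\sigma',\sigma''$. Expand the power $\kappa^{*4kM}$. The terms with fewer than $kM$ factors $\beta$ have total weight at most $e^{-kM/2}\le e^{-2k}$. So $\kappa^{*4kM}$ is within total variation $e^{-2k}$ of $\sigma*\beta^{*kM}$ for some probability measure $\sigma$.

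Let $g$ be the density of $X=X_0+b(W_1+\dots+W_k)$, where $X_0\sim f*\sigma$ and the $W_j\sim w$ are all independent. The total variation between $g$ and $f*\kappa^{*4kM}$ is at most $e^{-2k}+ke^{-3k}\le2e^{-2k}$. By \eqref{eq:standard} and \eqref{eq:subadd},
\begin{equation}\label{eq:fg}
\|\varphi-\sqrt g\|_2\le4kM\,H(f,f*\kappa)+2e^{-k}.
\end{equation}

Next we bound the $k$-th difference of $\sqrt g$ with step $b$. Put $\zeta_j=w(W_j-1)/w(W_j)-1$, and for $t\in\mathbb C^k$ consider the polynomial
\[
G_x(t)=\EE\Big[\prod_{j=1}^k(1+t_j\zeta_j)\,\Big|\,X=x\Big].
\]
Weighting by $1+\zeta_j$ shifts the law of $W_j$ by one. Therefore, for almost every $x$,
\[
g(x-b\textstyle\sum_jt_j)=g(x)\,G_x(t)\quad\text{for }t\in\{0,1\}^k .
\]
(Where $g(x)=0$, all these shifts vanish too, as $w>0$.) On the polydisc $|t_j|\le4$, Eq.~\eqref{eq:ratio} gives $|G_x-1|\le e^{1/2}-1<1$. So $\sqrt{G_x}$ is holomorphic there and bounded by $2$. By Cauchy's estimate, $|\partial_1\cdots\partial_k\sqrt{G_x}|\le2\cdot3^{-k}$ on $[0,1]^k$. Integrating over this cube gives
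\[
\Big|\sum_{j=0}^k(-1)^j\binom kj\sqrt{g(x-jb)}\Big|\le2\cdot3^{-k}\sqrt{g(x)} .
\]
The Fourier multiplier of the difference on the left has modulus $|e^{\im b\xi}-1|^k$. Hence the Fourier transform of $\sqrt g$ has $L^2$ norm at most $2\cdot3^{-k}$ on the set $\{|e^{\im b\xi}-1|\ge1\}$. Adding \eqref{eq:fg} proves the lemma with $C=4C_1$.
\end{proof}

The second step supplies the density $\kappa$. A random walk whose entropy grows slowly is almost invariant under a typical one of its own steps. This principle comes from the study of harmonic functions, where \cite{BDKY} gives a quantitative form. It lets us pass from a mixture to its individual shifts.

\begin{lemma}\label{lem:key}
There is an absolute constant $L_0$ such that the following holds. Let $0<\eta\le1$, and let $L\ge\max\{L_0,\log\frac1\eta,\log K(\eta)\}$ be an integer. If $\nu$ is a finitely supported probability measure on $[-1,1]$ with $\nu(0)\ge\frac12$ and $H(f,f*\nu)\le\eta$, then
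\[
\nu\{a:d_4(a)>L^5\sqrt\eta\}<\frac1{2L}.
\]
\end{lemma}

\begin{proof}
Let $\kappa^0$ be the uniform density on the set $\{b\in[-1,1]:d_4(b)\le\eta\}$. Since $K(\eta)$ translates of this set cover $[0,1]$, its measure is at least $e^{-L}$. By convexity and \eqref{eq:compare}, $H(f,f*\kappa^0)\le\eta$. Put $\kappa^t=\kappa^0*\nu^{*t}$. These densities are bounded and supported in $[-t-1,t+1]$. Their differential entropies satisfy $h(\kappa^0)\ge-L$, $h(\kappa^t)\le\log(2t+2)$, and
\[
h(\kappa^{t+1})-h(\kappa^t)=\sum_a\nu(a)\,D(\kappa^t_a\|\kappa^{t+1}).
\]

Fix $j\in\{0,\dots,L\}$ and let $T=4^jL^4$. For large $L_0$, the first $T$ increments sum to at most $3L$. So for some $t<T$, the density $\kappa=\kappa^t$ satisfies, by \eqref{eq:standard},
\[
\sum_a\nu(a)\,H(\kappa_a,\kappa^{t+1})^2\le3L/T .
\]
The term $a=0$ shows that $H(\kappa,\kappa^{t+1})^2\le6L/T$. The triangle inequality then gives $\sum_a\nu(a)H(\kappa_a,\kappa)^2\le18L/T$. By Markov's inequality, $H(\kappa_a,\kappa)\le2^{-j-1}$ outside a set of $\nu$-measure at most $72/L^3$.

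For such $a$ we have $H(\kappa_{2^ja},\kappa)\le\frac12$. Moreover $H(f,f*\kappa)\le T\eta$ by \eqref{eq:subadd}. Lemma \ref{lem:band} with $k=L$ and $b=2^ja$ yields
\begin{equation}\label{eq:dyadic}
m\{|e^{\im2^ja\xi}-1|\ge1\}\le(C+4)^2\,16^jL^{16}\eta^2 .
\end{equation}
This holds for all $j\le L$ at once, except for a set of $a$ of $\nu$-measure at most $72(L+1)/L^3<1/(2L)$.

It remains to sum over the scales. Let $|x|\le\pi$. Either $|x|\le\pi2^{-L}$, or there is a $j\le L$ with $\pi/3\le2^j|x|\le\pi$, in which case $|e^{\im2^jx}-1|\ge1$. By periodicity, every real $x$ thus satisfies
\[
\frac{|e^{\im x}-1|^4}{\pi^4}\le16^{-L}+\sum_{j=0}^L16^{-j}\,\mathbf 1\{|e^{\im2^jx}-1|\ge1\}.
\]
Set $x=a\xi$, integrate against $m$ and use \eqref{eq:dyadic}. Outside the exceptional set we get $d_4(a)^4=O(L^{17}\eta^2)$, with an absolute implied constant. This is at most $L^{20}\eta^2$ when $L_0$ is large.
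\end{proof}

We can now build the code. Its decoder is Le Cam's likelihood ratio test against the closest member of a convex family \cite{LeCam}.

\begin{theorem}\label{thm:ach}
Let $f$ be any density, $n\ge1$ and $0<E\le\frac12$. Put $L=\lceil\max\{L_0,\log\frac1E,\log K(\sqrt E)\}\rceil$. Then
\[
R^*(n,E)\ge\log K\big(3L^5E^{1/4}\big)-\log\big(1+S_-^{-1/2}\big)-2 .
\]
This rate is achieved with a set of the form $\cT=\{z:\prod_k\tau(z_k)\ge1\}$, for a single function $\tau$ on $\RR$.
\end{theorem}

\begin{proof}
Let $\eta=\sqrt{2E}$ and $\rho=L^5\sqrt\eta$. Choose a maximal set $\cA\subset[0,\min\{1,\sqrt{S_-}\}]$ whose points have pairwise $d_4$-distance greater than $\rho$. All words in $\cA^n$ are admissible. By maximality and translation invariance,
\[
\frac{K(2\rho)}{1+S_-^{-1/2}}\le|\cA|\le K(\rho)\le e^L .
\]
The greedy Gilbert--Varshamov construction gives a code in $\cA^n$ with Hamming distance at least $n/L$ and
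\[
N\ge\frac{|\cA|^n}{2^n|\cA|^{n/L}}\ge\Big(\frac{|\cA|}{2e}\Big)^n .
\]
As $2\rho\le3L^5E^{1/4}$, this code has the stated rate. If $|\cA|=1$ we take $\tau=1$, so assume $|\cA|\ge2$.

Let $\cP$ be the compact convex set of probability measures $\nu$ on $\cA-\cA$ with $\frac12\le\nu(0)\le1-\frac1{2L}$. By Lemma \ref{lem:key}, every $\nu\in\cP$ has $H(f,f*\nu)>\eta$, that is, $F(f,f*\nu)<1-E$. Let $g=f*\nu^*$ maximise this fidelity over $\cP$, with value $F^*$. Define $\tau=\sqrt{f/g}$ where $f>0$, and $\tau=0$ elsewhere.

For $\nu\in\cP$, differentiate the fidelity along the segment from $\nu^*$ to $\nu$. Dominated convergence applies, because all densities on the segment are at least $f/2$. Maximality gives
\begin{equation}\label{eq:opt}
\int\tau\cdot(f*\nu)\le\int\tau g=F^*.
\end{equation}
We also have $\int f/\tau=F^*$, and so $\int\tau f\ge1/F^*\ge F^*$ by Jensen's inequality.

Markov's inequality now bounds the first error:
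\[
\Pr\{Z\notin\cT\}\le\Big(\int f/\tau\Big)^n=(F^*)^n\le e^{-nE}.
\]
For the second, let $\Delta$ be the difference of two distinct codewords, and $\nu_\Delta$ the empirical distribution of its letters. Then $\frac12(\delta_0+\nu_\Delta)\in\cP$. Equation \eqref{eq:opt} and $\int\tau f\ge F^*$ give $\int\tau\cdot(f*\nu_\Delta)\le F^*$. By Markov's inequality and the inequality of arithmetic and geometric means,
\begin{align*}
\Pr\{Z+\Delta\in\cT\}&\le\prod_{k=1}^n\int\tau f_{\Delta_k}\\
&\le\Big(\int\tau\cdot(f*\nu_\Delta)\Big)^n\le e^{-nE}.\qedhere
\end{align*}
\end{proof}

\subsection{Linearithmic capacity and examples}\label{ssec:cap}

\begin{corollary}\label{cor:cap}
For a well-conditioned channel with a regular noise density,
\[
\dot C_{\rm dist}=\tfrac14D_4 .
\]
If the lower limit defining $D_4$ is a limit, then as $E\to0$, uniformly in $n\ge(\log16)/E$,
\[
R^*(n,E)=\big(\tfrac14D_4+o(1)\big)\log\tfrac1E .
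\]
\end{corollary}

\begin{proof}
Regularity gives $L=O(\log\frac1E)$. The arguments of $K$ in Theorems \ref{thm:converse} and \ref{thm:ach} are then both $E^{1/4+o(1)}$, which proves the second claim. Theorem \ref{thm:ach} with $E=(\log n)/n$ gives $\dot C_{\rm dist}\ge D_4/4$. Vanishing errors are eventually below $1/16$, so Theorem \ref{thm:converse} applies with $E=(\log16)/n$. Since $K$ is monotone, the lower limit defining $D_4$ can be taken along the resulting radii, which are proportional to $n^{-1/4}$. Hence $\dot C_{\rm dist}\le D_4/4$.
\end{proof}

For comparison, the usual packing argument \cite{CDBW-dim} gives $\dot C_{\rm DI}\le D_2/2$. Indeed, two words whose letters are within $d_2$-distance $n^{-1/2}$ have outputs of fidelity at least $\frac12$. They cannot both belong to a code with small errors, and one counts cells as in Theorem \ref{thm:converse}. Under the assumptions of Corollary \ref{cor:cap} we therefore have
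\begin{equation}\label{eq:chain}
\tfrac14D_2\le\dot C_{\rm dist}=\tfrac14D_4\le\dot C_{\rm DI}\le\tfrac12D_2 .
\end{equation}

For gamma noise, $f(x)\propto x^{\alpha-1}e^{-x}$ on $x>0$, the measure $m$ has density proportional to $(1+4\xi^2)^{-(\alpha+1)/2}$. For $p=2,4$ this gives $d_p(a)^p=|a|^{\min\{\alpha,p\}+o(1)}$ as $a\to0$, and so $D_p=p/\min\{\alpha,p\}$. Laplace noise, $f(x)=\frac12e^{-|x|}$, has the same measure $m$ as the case $\alpha=3$. Uniform noise on $[0,1]$ has $d_2(a)^2=2|a|$ and $d_4(a)^4=4|a|$ for $|a|\le\frac12$. For Gaussian noise both metrics are of order $|a|$. All of these densities are regular, and we obtain the following values.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
\hline
Noise & $\dot C_{\rm dist}$ & Packing bound $D_2/2$\\
\hline
Gaussian & $1/4$ & $1/2$\\
Laplace & $1/3$ & $1/2$\\
Uniform & $1$ & $1$\\
Gamma, shape $\alpha$ & $1/\min\{\alpha,4\}$ & $1/\min\{\alpha,2\}$\\
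\hline
\end{tabular}
\end{center}

For uniform noise and for gamma noise with $\alpha\le2$, the two columns agree, so distance decoding achieves the unrestricted capacity. As $\alpha$ runs from $2$ to $4$, the dimension $D_2$ stays equal to $1$ while $\dot C_{\rm dist}$ takes every value from $\frac12$ down to $\frac14$. The Hellinger dimension alone thus says no more about distance decoding than the outer bounds in \eqref{eq:chain}.

\section{Conclusions}
The prefactor $\frac14$ achieved in \cite{source} is the limit of distance decoding over well-conditioned Gaussian channels. No choice of code and acceptance set gains more than a constant over the ball, in the symmetric, Sanov or Stein regime. Decoding regions whose shape depends on the message, as in \cite{galaxy,CDBW-opt}, are needed to go further.

For other noise, the limit is set by the second differences of $\sqrt f$. The reason is that the difference of two independent codewords is symmetric, so its first-order effect on the noise averages out. Smooth noise then hides what remains, while a corner or an edge of the density can still reveal it. For regular densities, a test that adds up one score per letter already achieves the capacity of distance decoding.

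Two questions remain open here. The radii in Theorems \ref{thm:converse} and \ref{thm:ach} differ by a factor of order $L^5$, and we do not know whether a constant factor suffices for every regular density. We have also settled the asymmetric regimes only for Gaussian noise. The example of uniform noise shows that a general answer must treat the two errors differently.

\end{document}
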